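# Constant-Weight Trees and the Read–Write Trade-off for Max Registers

Claude

*Autonomous unpublished manuscript*

## Abstract

A max register is a shared object that returns the largest value written to it so far. The tree construction of Aspnes, Attiya and Censor-Hillel supports $m$ values in $\lceil\log m\rceil$ steps per operation. How much cheaper can a write be if a read may take $r$ steps? With at least $m$ processes, Hendler and Khait proved that writes need $\Omega(\log(\log m/\log r))$ steps, which leaves an exponential gap. We show that the answer is $\Theta(\log m/\log r)$ for $(\log m)^{1+\varepsilon}\le r\le m$, whether or not compare-and-swap is available. With compare-and-swap we also determine the leading constant when $r$ is superpolylogarithmic and subpolynomial. The upper bound borrows the idea behind Andersson and Pagh's smooth binary mechanism for private counting: make the tree deeper, and use only the leaves whose labels have a prescribed number of 1s. The lower bound comes from an adversary that pins at most one 1 in the labels for each step of the writers. Finally, when the number of values is large enough in terms of the number $n$ of processes, we prove a lower bound of $\Omega(\log(n/r))$. In that regime the known construction with constant-time reads is optimal.

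## 1 Introduction

Concurrent programs often need to know how far the fastest of their processes has come. The quantity of interest may be a round number, a timestamp, or the best solution found so far. Keeping it in an ordinary register does not work, since a slow process can overwrite a large value with a small one.

A *max register* (Aspnes et al., 2012) is the abstraction that solves this problem. It supports $\mathsf{WriteMax}(v)$ for $v\in\{0,\dots,m-1\}$, and $\mathsf{ReadMax}$, which returns the largest value written so far. It is shared by $n$ asynchronous processes, any of which may stop at any time. Max registers are the main component of the polylogarithmic constructions of limited-use counters and snapshots (Aspnes et al., 2012, 2015).

The cost of reading is well understood. Using only reads and writes it is $\Theta(\min\{\log m,n\})$, and using compare-and-swap (CAS) it is constant. Much less is known about writing. Hendler and Khait (2014) asked whether objects of this kind can have fast reads together with sublogarithmic updates. They showed that read-optimal counters and snapshots cannot. For max registers their lower bound is doubly logarithmic and their upper bound is logarithmic. To our knowledge this gap has not been narrowed since.

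### 1.1 Our contributions

An *$(r,w)$-implementation* is a deterministic linearizable max register in which every $\mathsf{ReadMax}$ takes at most $r$ steps and every $\mathsf{WriteMax}$ at most $w$ steps. We give the following construction and lower bound, which Table 1 compares with earlier results.

**Theorem 1.1 (Constant-Weight Max Register).** *Let $1\le k\le h$ and $m\le\binom hk+1$. For any number of processes, an $m$-valued max register has a $(2h,2k)$-implementation from reads and writes, and a $(2h,k)$-implementation from reads and CAS. Each base object holds $\lceil\log m\rceil$ bits.*

**Theorem 1.2 (Lower Bound).** *Let $K=\min\{n,m\}\ge3$ and $h=\lfloor\log(K-1)\rfloor$. Every $(r,w)$-implementation of an $m$-valued max register for $n$ processes from reads, writes and CAS, on base objects of any size, satisfies*
$$\big(6(h+1)^2\,r\big)^w\ \ge\ 2^h .$$

Together they determine the trade-off.

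**Corollary 1.3 (Optimal Trade-off).** *Let $n\ge m$ and $m\to\infty$.*

1. *For fixed $\varepsilon>0$ and $(\log m)^{1+\varepsilon}\le r\le m$, the least possible $w$ is $\Theta(\log m/\log r)$, with or without CAS.*
2. *With CAS, if $r=(\log m)^{\omega(1)}$ and $r=m^{o(1)}$, the least possible $w$ is $(1+o(1))\log m/\log r$.*
3. *With CAS, for fixed $w$, the least possible $r$ lies between $\Omega(m^{1/w}/\log^2m)$ and $O(m^{1/w})$.*

For example, the best write cost achievable with polylogarithmic reads is $\Theta(\log m/\log\log m)$. When there are many more values than processes, we obtain a stronger bound.

**Theorem 1.4 (Many Values).** *For every $n$ there is $m_0(n)$ such that, for $m\ge m_0(n)$, every $(r,w)$-implementation for $n$ processes from reads, writes and CAS satisfies $18^w\,r\ge n-1$.*

Hendler and Khait achieve $r=O(1)$ and $w=O(\log K)$. Theorem 1.4 shows that for large $m$ their write cost is optimal, even among implementations whose reads take $n^{1-\varepsilon}$ steps. The lower bound applies in particular to unbounded max registers.

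*Table 1: Bounds for $m$-valued max registers shared by $n$ processes.*

| Result | Primitives | ReadMax | WriteMax |
|---|---|---|---|
| Aspnes et al. (2012) | read, write | $\lceil\log m\rceil$ | $\lceil\log m\rceil$ |
| Hendler and Khait | read, write, CAS | $O(1)$ | $O(\log K)$ |
| **Theorem 1.1** | read, write | $r$ (see note) | $O(\log m/\log r)$ |
| Hendler and Khait | read, write, CAS | $r$ | $\Omega(\log(\log K/\log r))$ |
| **Theorem 1.2** | read, write, CAS | $r$ | $\Omega(\log K/\log(r\log K))$ |
| **Theorem 1.4** | read, write, CAS | $r$ | $\Omega(\log(n/r))$ |

*Here $K=\min\{n,m\}$ and $r\ge2$. The third row assumes $(\log m)^{1+\varepsilon}\le r\le m$, and the last row assumes $m\ge m_0(n)$.*

**Sketch of technical ideas.** In the tree register, values are leaves of a binary tree. A writer performs one write for each 1 in the label of its leaf and one read for each 0. Andersson and Pagh (2023) analyzed a similar split in the binary mechanism for private counting, where 1s determine variance and 0s determine sensitivity. They exploited it by deepening the tree and keeping only leaves with a fixed number of 1s. We make the same restriction, with few 1s.

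This helps only if the writer can skip its reads at the 0s, which are there to ensure linearizability. We move that work to the reader, who walks back up the tree and rechecks each left turn.

For the lower bound we give each leaf its own writer and advance the writers in rounds. When several of them compete for an object, the smallest prevails and is then stopped. The competitors we keep all branch off from their respective winners at the same depth, so each round pins at most one position of the labels to 1. Between two pinned positions, a reader can tell apart at most $r$ subtrees. This limits the number of surviving writers to $r^w$.

**Limitations.** Our bounds do not meet everywhere. For $r\le(\log m)^{1+o(1)}$ and $m$ polynomial in $n$, the optimal write cost is only placed between $\Omega(\log m/\log\log m)$ and $O(\log m)$. The threshold $m_0(n)$ that our proof gives is very large. Our construction stores values in its registers, whereas the original tree stores single bits. All results concern deterministic worst-case complexity.

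### 1.2 Related work

Aspnes et al. (2012) introduced max registers and the tree construction. They proved that with reads and writes, $\mathsf{ReadMax}$ needs $\min\{\lceil\log m\rceil,n-1\}$ steps. Aspnes et al. (2016) extended such bounds to other objects and primitives. The closest work to ours is that of Hendler and Khait (2014), whose bounds appear in Table 1. Constant-time reads with $O(\log n)$-time updates go back to the $f$-arrays of Jayanti (2002).

We take the restriction to constant-weight leaves from Andersson and Pagh (2023). Related binomial trade-offs for sequential data structures appear in Bentley and Saxe (1980) and Fredman (1982). Scanning in one direction and rechecking in the other is the device Vidyasankar (1988) used to make a unary register atomic.

Building an execution in rounds while erasing processes is a standard method for mutual exclusion lower bounds (Anderson and Kim, 2002; Attiya et al., 2008). What we add is the invariant on labels in Lemma 4.2, which lets us erase even processes that others have already observed. Making memory accesses uniform by shrinking a large set of inputs, as we do for Theorem 1.4, follows lower bounds for parallel machines (Fich et al., 1985).

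## 2 Preliminaries

**Labels.** Logarithms are to base 2. A *label* is a string in $\{0,1\}^h$, with positions $1,\dots,h$ counted from the most significant bit. Labels are ordered as binary numbers, and the *weight* of a label is its number of 1s. For $x\ne y$, let $\delta(x,y)$ be the first position where they differ. The smaller label has a 0 there. We will use that
$$x<y<z\quad\Longrightarrow\quad\delta(x,z)=\min\{\delta(x,y),\delta(y,z)\}.\tag{1}$$

**Trees.** The nodes of the complete binary tree of height $h$ are the binary strings of length at most $h$. The root is the empty string, and node $z$ has left child $z0$ and right child $z1$.

### 2.1 Shared memory

Processes communicate through *base objects*. A *step* applies a read, a write or a CAS to one object. A write returns no information. The step $\mathrm{CAS}(Q,a,b)$ returns the value of $Q$, and replaces it by $b$ if it was $a$. Steps of different processes interleave arbitrarily, and local computation is free.

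### 2.2 Max registers

**Definition 2.1 (Linearizable Max Register).** An implementation is *linearizable* (Herlihy and Wing, 1990) if, in every finite execution, the completed operations and some of the pending ones can be ordered so that:

- an operation that ends before another begins comes first, and
- each $\mathsf{ReadMax}$ returns the largest argument of an earlier $\mathsf{WriteMax}$, or 0 if there is none.

The lower bounds use only two consequences of this definition. A $\mathsf{ReadMax}$ returns 0 or the argument of a $\mathsf{WriteMax}$ that has begun. It also returns at least the argument of every $\mathsf{WriteMax}$ that ended before it began.

## 3 Our max register

We first identify which part of the tree register makes writing expensive.

### 3.1 Where the tree register spends its steps

The register of Aspnes et al. (2012) has a one-bit *switch* at each internal node. A reader walks down from the root, turning right exactly at the switches that are set. A writer follows the path to its leaf. At a left turn it reads the switch, and descends only if it is unset. At a right turn it first descends, and sets the switch on the way back. This description gives the following count.

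**Proposition 3.1.** *Run alone on a fresh tree register, a writer makes one write for each 1 in its label and one read for each 0.*

The reads cannot simply be dropped. Take $h=2$, and let a reader find the root unset and pause. Let $\mathsf{WriteMax}(2)$ run to completion, and after it $\mathsf{WriteMax}(1)$. If the second writer does not check the root, it sets the switch at node $0$. The reader then returns 1, which was never the maximum.

### 3.2 A constant-weight max register

Give the value 0 the label $0^h$, and give $v\ge1$ the $v$-th smallest label of weight $k$. This preserves order, so we identify values with their labels. Each internal node $z$ has a register $\mathrm{sw}[z]$, initially 0, which we call *set* when it is nonzero. The *switches of $v$* are the $k$ nodes $z$ such that $z1$ is a prefix of $v$.

**Algorithm 1: $\mathsf{WriteMax}(v)$**

```
1: for each switch z of v, from the deepest to the highest, do
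2:     if read(sw[z]) = 0 then write(sw[z], v)
```

With CAS, line 2 is replaced by the single step $\mathrm{CAS}(\mathrm{sw}[z],0,v)$.

**Algorithm 2: $\mathsf{ReadMax}$**

```
1: x ← empty string
2: repeat h times                                     {descent}
3:     if read(sw[x]) ≠ 0 then x ← x1 else x ← x0
4: output ← x
5: for each z such that z0 is a prefix of x,          {ascent}
          from the deepest to the highest, do
6:     y ← read(sw[z])
7:     if y ≠ 0 then output ← y
8: return output
```

For example, with $h=4$ and $k=2$ the values $1,\dots,6$ have labels $0011$, $0101$, $0110$, $1001$, $1010$, $1100$. The operation $\mathsf{WriteMax}(5)$ visits node $10$ and then the root.

**The current leaf.** Number the steps of an execution $1,2,\dots$. Let $M(t)$ be the leaf reached in the memory after step $t$ by walking from the root and turning right exactly at set switches. A set switch stays set, so $M$ is nondecreasing. Let $\tau(z)$ be the step that first sets $\mathrm{sw}[z]$. We record two observations.

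- **(A)** If $\mathrm{sw}[z]$ ever holds $v\neq0$, then $z$ is a switch of $v$. Moreover, the writer that stored $v$ took its first step no later than $\tau(z)$, and all deeper switches of $v$ were set before $\tau(z)$. This holds because that writer found $\mathrm{sw}[z]=0$ after handling the deeper switches.
- **(B)** Suppose $z$ is a prefix of both $v$ and $M(t)$, and all switches of $v$ at or below $z$ are set after step $t$. Then $M(t)\ge v$. Otherwise the path to $M(t)$ would leave the path to $v$ by turning left at a set switch.

**Lemma 3.2.** *If $M(t)\ne0^h$, then $M(t)$ is the argument of a $\mathsf{WriteMax}$ whose first step is no later than $t$.*

*Proof.* Let $z$ be the last right turn on the path to $M(t)$, and let $v$ be the content of $\mathrm{sw}[z]$ after step $t$. By (A), $v$ has prefix $z1$ and its deeper switches are set. If $v$ had another 1 after this prefix, the first one would give a set switch of the form $z10\cdots0$. The path to $M(t)$ would turn right there, contrary to the choice of $z$. Hence $v=z10\cdots0=M(t)$. ∎

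**Linearization points.** We assign to each operation a step number, called its *point*, between its first and last step.

**Lemma 3.3.** *Algorithms 1 and 2 form a linearizable max register.*

*Proof.* A $\mathsf{WriteMax}(0)$ takes no steps and affects no result, so we ignore it. We also omit pending reads.

The point of a $\mathsf{WriteMax}(v)$ is the first $t$, no earlier than its first step, with $M(t)\ge v$. If the write completes, then (B) applied at the root shows that its point is no later than its last step. Pending writes without a point are omitted.

For a completed read there are two cases.

*The ascent finds no set switch.* Let the point $t$ be the last step of the descent. Every right turn of $x$ was seen set by step $t$, and every left turn was seen unset after step $t$. So the read returns $x=M(t)$. By Lemma 3.2, either $x=0^h$ or some $\mathsf{WriteMax}(x)$ has its point at or before $t$.

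*The ascent finds a set switch.* Let $z$ be the highest such switch and $v$ the value read from it, which is the value returned. Let the point be $t=\tau(z)$, which lies between the two reads of $\mathrm{sw}[z]$. The right turns above $z$ were seen set before the first of these reads, and the left turns above $z$ were seen unset after the second. Thus $z$ is a prefix of both $M(t-1)$ and $M(t)$. Now $M(t-1)$ has prefix $z0$ and $v$ has prefix $z1$, so (A) and (B) give
$$M(t-1)<v\le M(t).$$
By (A), the writer that stored $v$ has begun by step $t$, so its point is exactly $t$.

Order the operations by their points. Break ties by the value written or returned, placing writes before reads of the same value. This order respects real time.

Consider a read with point $t$ and result $u$. In both cases $u\ge M(t-1)$, and every write with an earlier point has argument at most $M(t-1)$. Writes with point $t$ that precede the read have argument at most $u$ by the tie-breaking rule. Finally, we showed that $u=0$ or some $\mathsf{WriteMax}(u)$ precedes the read. ∎

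**Finishing the proof of Theorem 1.1.** A read takes $h$ steps down and at most $h$ steps up. A write takes at most two steps at each of its $k$ switches, or one with CAS. Each register holds a value in $\{0,\dots,m-1\}$. Together with Lemma 3.3 this proves the theorem. ∎

**Choosing the weight.** Let $L=\lceil\log m\rceil$, and suppose reads may take $r\ge4L$ steps. Take
$$h=\lfloor r/2\rfloor,\qquad k=\left\lceil\frac{\log m}{\log(h/L)}\right\rceil .\tag{2}$$
Then $k\le L$, and so $\binom hk\ge(h/k)^k\ge(h/L)^k\ge m$, as Theorem 1.1 requires.

## 4 A matching lower bound

Fix an $(r,w)$-implementation. One process is reserved as the reader, and each of the others performs at most one $\mathsf{WriteMax}$. By appending reads of an unused object, we may assume that every $\mathsf{WriteMax}$ takes exactly $w$ steps.

### 4.1 Erasing processes

A *scenario* is a finite execution of writers in which some writes and value-changing CAS steps are marked as *exposed*. It comes with a relation $y\to u$ between distinct processes, read as "$y$ relies on $u$". We require:

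- **(S1)** Every CAS that changes the value of an object is exposed. If a write by $y$ to $Q$ is not exposed, then the steps on $Q$ that follow it are writes, up to and including an exposed write by some $u$ with $y\to u$.
- **(S2)** If $y$ takes a step on $Q$, and the latest earlier exposed step on $Q$ is by $u\ne y$, then $y\to u$.

The *stack* of $Q$ is the sequence of exposed steps on $Q$, with the latest on top. The processes that took them are its *owners*. By (S2), the owner of each entry equals or relies on the owner of the entry below it.

A set $P$ of processes is *closed* if $y\in P$ and $y\to u$ imply $u\in P$. We write $E|P$ for the steps of $E$ taken by processes in $P$.

**Lemma 4.1.** *Let $E$ be a scenario and $P$ a closed set. Then $E|P$ is a scenario in which every step has the same response as in $E$. The stack of each object in $E|P$ is an initial segment of its stack in $E$. The final value of the object is the one stored by the top of this segment, or the initial value if the segment is empty.*

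*Proof.* Since each owner equals or relies on the one below it, the entries owned by $P$ form an initial segment.

Call a step *modifying* if it is a write or a value-changing CAS. We show by induction along $E|P$ that responses are unchanged. Consider a read or CAS by $y\in P$ on $Q$. By (S1), the latest earlier modifying step on $Q$ in $E$, if there is one, is exposed. By (S2) it belongs to $E|P$. By induction it stores the same value there, and retained steps that were not modifying in $E$ are still not modifying. So $y$ sees the same value.

Both (S1) and (S2) pass to $E|P$ because $P$ is closed. By (S1), the last modifying step on any object in $E|P$ is exposed, which gives the final claim. ∎

**Running a round.** Classify the next step of a process as one of three *kinds*:

- *quiet*, meaning a read or a CAS that would not change the current value;
- a *write*;
- an *effective CAS*, meaning one that would change the current value.

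Given a set of processes whose next steps are all of the same kind, we extend a scenario by one step of each. Quiet steps run in any order. For the other two kinds, we choose a *leader* among the processes accessing each object and mark only its step as exposed. For writes, the leader goes last. For effective CAS steps, the leader goes first, so that all the others fail.

Each process that moves is made to rely on the previous top owner of its object and on its leader, whenever these exist and differ from it. The result satisfies (S1) and (S2).

### 4.2 Pinning one position per round

Let $h$ be as in Theorem 1.2. We use $2^h\le n-1$ writers, named by the labels in $\{0,1\}^h$. Writer $x$ has argument $x+1\le m-1$.

**Lemma 4.2.** *For each $0\le t\le w$ there are a scenario, a set $S$ of live writers and a set $J$ of pinned positions such that:*

- *(a) every live writer has taken exactly $t$ steps and has a 1 in every position of $J$;*
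- *(b) if $y\to u$, then $u<y$ and $\delta(u,y)\in J$;*
- *(c) $|S|\ge2^h/(6(h+1)^2)^t$;*
- *(d) $|J|\le t$, and $|J|\le t-1$ if some live writer has taken an exposed step.*

Property (b) concerns all writers, live or not. By (1), it extends to any two writers joined by a directed path of arrows.

*Proof.* For $t=0$, take the empty execution, let all writers be live, and let $J=\emptyset$. We go from $t$ to $t+1$ in three stages.

*Stage 1: removing unsafe owners.* Call $u$ *safe* for a live writer $v$ if $u=v$ or $\delta(u,v)\in J$. In the second case $u<v$, since $v$ has a 1 at that position.

Consider the stack of the object that $v$ accesses next. If it has an owner that is unsafe for $v$, let $u(v)$ be the one lowest in the stack, and give $v$ the signature $(\ell,v_\ell)$, where $\ell=\delta(u(v),v)$. Otherwise give $v$ the empty signature. There are at most $2h+1$ signatures. Let $S_1$ be the live writers with the most common one.

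If that signature is empty, nothing is erased. Suppose it is $(\ell,b)$, so that $\ell\notin J$. Let $X$ consist of the writers $u(v)$ for $v\in S_1$, together with all writers that have a directed path to one of them. We claim that every member of $X$ has bit $1-b$ at position $\ell$.

This is clear for $u=u(v)$. Now let $y$ have a path to $u$. By (b), $\delta(u,y)$ is a pinned position at which $u$ has a 0. But $u$ agrees with the live writer $v$ before position $\ell$, so it has a 1 at every pinned position before $\ell$. Position $\ell$ itself is not pinned. Hence $\delta(u,y)>\ell$ and $y_\ell=u_\ell=1-b$, proving the claim.

It follows that $X$ is disjoint from $S_1$. The complement of $X$ is closed, so we erase $X$ using Lemma 4.1. The next steps of the writers in $S_1$ are unchanged. For each $v\in S_1$, every remaining owner of its next object is now safe for $v$.

*Stage 2: choosing a kind.* Let $S_2\subseteq S_1$ be the writers whose next step has the most common kind, so $|S_2|\ge|S_1|/3$. If the kind is quiet, run a round with $S_2$, make $S_2$ the live set, and keep $J$. All new arrows lead to safe owners, so (b) holds, and we skip Stage 3.

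*Stage 3: resolving contention.* For each object, let the leader be the smallest member of $S_2$ about to access it. Put the leaders in one class, and classify every other $v\in S_2$ by the first position where it differs from its leader. There are at most $h+1$ classes. The largest, $S_3$, becomes the live set.

If $S_3$ is the class of leaders, run a round with $S_3$ alone and keep $J$. Again all new arrows lead to safe owners.

Otherwise $S_3$ is the class of some position $\ell$. Each member is larger than its leader and therefore has a 1 at $\ell$. Run a round with $S_3$ and the leaders of its members, and add $\ell$ to $J$. Each new arrow leads either from a member of $S_2$ to a safe owner, or from a member of $S_3$ to a smaller leader that first differs from it at $\ell$. So (b) holds.

In all cases (a) holds, and the live set shrinks by a factor of at most $(2h+1)\cdot3\cdot(h+1)\le6(h+1)^2$, giving (c). For (d), the set $J$ grows by at most one position per round. It does not grow in a round in which writers that remain live take exposed steps. ∎

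### 4.3 What the reader can distinguish

Let $E$, $S$ and $J$ be given by Lemma 4.2 for $t=w$. Then $S$ is nonempty, and all its writers have completed.

**Lemma 4.3.** $|S|\le r^w$.

*Proof.* Write $J=\{\ell_1<\dots<\ell_k\}$, and set $\ell_0=0$ and $\ell_{k+1}=h+1$. Fix $0\le j\le k$ and a prefix $\pi$ of length $\ell_j$ of some live label. We show that at most $r$ extensions $\sigma$ of $\pi$ to length $\ell_{j+1}-1$ are prefixes of live labels.

Let $B$ be the set of labels smaller than all labels with prefix $\pi$, and let $G_\sigma$ be the set of labels with prefix $\sigma$. By (b), $B$ is closed. So is $B\cup G_\sigma$. Indeed, if $y\in G_\sigma$ and $y\to u$, then either $\delta(u,y)\le\ell_j$ and $u\in B$, or $\delta(u,y)\ge\ell_{j+1}$ and $u\in G_\sigma$.

No stack has owners in two different sets $G_\sigma$. Two such owners would be joined by a directed path, yet they first differ strictly between $\ell_j$ and $\ell_{j+1}$, where no position is pinned.

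Run the reader alone after $E|B$, and let $R$ be the set of at most $r$ objects it accesses. It returns 0 or the argument of a writer in $B$. This is smaller than the argument of every writer with prefix $\pi$.

Suppose $G_\sigma$ contains a live writer. That writer has completed in $E|(B\cup G_\sigma)$, so a reader running alone after this execution must return a larger value. The two executions therefore leave different values in some object of $R$. By Lemma 4.1, the stack of this object has an owner in $G_\sigma$. Each object serves at most one $\sigma$, so at most $r$ of the sets $G_\sigma$ contain live writers.

Live labels have a 1 at every pinned position. Multiplying the bounds for $j=0,\dots,k$ thus gives $|S|\le r^{k+1}$. For $j=k$, each $G_\sigma$ is a single writer, so the argument also shows that a live writer has taken an exposed step. By (d), $k\le w-1$. ∎

**Finishing the proof of Theorem 1.2.** Combine Lemma 4.2(c) for $t=w$ with Lemma 4.3. ∎

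**Comparing the bounds.** We can now prove Corollary 1.3. For $n\ge m$ we have $2^h\ge m/2$, so Theorem 1.2 gives
$$w\ \ge\ \frac{\log m-1}{\log r+2\log\log m+O(1)} .$$
The weight chosen in (2) satisfies
$$k\ \le\ 1+\frac{\log m}{\log r-\log\log m-O(1)} .$$
Theorem 1.1 achieves $w=2k$ with reads and writes, and $w=k$ with CAS. Parts 1 and 2 follow. For part 3, apply Theorem 1.1 with weight $w$ and height $\lceil w\,m^{1/w}\rceil$, and solve the inequality of Theorem 1.2 for $r$. ∎

**Many values.** The factors of $h$ in Lemma 4.2 arise because the order of the writers is fixed in advance. With enough values, the adversary can postpone choosing the arguments, and make each stopped leader smaller than all live writers. It then loses only a constant factor per round. Appendix A proves Theorem 1.4 in this way.

## 5 Conclusion and discussion

Restricting a binary tree to leaves of constant weight gives a max register whose write cost is proportional to the weight and whose read cost is proportional to the height. Once reads may take $(\log m)^{1+\varepsilon}$ steps, this is optimal up to a constant factor for $n\ge m$ processes, even against implementations with CAS and base objects of unlimited size.

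Two questions remain. The first is whether read-optimal implementations with $m$ polynomial in $n$ need $\Omega(\log m)$ steps per write, or can save the factor $\log\log m$ that Theorem 1.2 leaves open. The second is whether the factor 2 between the two versions of Theorem 1.1 is necessary.

## A Proof of Theorem 1.4

We may assume $r,w\le n$, since otherwise the inequality is immediate. We use the conventions of Section 4.1.

**The invariant.** After $t$ rounds we have:

- a set $S$ of live writers, whose arguments are not yet chosen, and a set $H$ of stopped writers with fixed arguments;
- a schedule, that is, a sequence of names from $S\cup H$, with some entries marked as exposed;
- a set $V$ of positive values, all larger than the arguments of $H$;
- a set $\mathcal Q$ of *public* objects, and sets $D(v)$ of objects for $v\in V$ that are disjoint from each other and from $\mathcal Q$.

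For every injective assignment $\alpha:S\to V$ of arguments, the schedule produces a scenario $E_\alpha$ such that:

- **(i)** each live writer has taken $t$ steps, and no process relies on a live writer;
- **(ii)** writers in $H$ access only public objects, and $p\in S$ accesses only objects in $\mathcal Q\cup D(\alpha(p))$;
- **(iii)** the sequence of owners of each public object does not depend on $\alpha$.

By (i), any set of live writers can be erased. In particular, $E_\alpha|H$ does not depend on $\alpha$, and $E_\alpha|(H\cup\{p\})$ depends only on $\alpha(p)$. So the next object accessed by $p$ is a function $Q_p(v)$ of its argument $v$. Also by (i), each stack has at most one live owner.

Initially all $n-1$ writers are live, $V=\{1,\dots,m-1\}$, and everything else is empty. Throughout, the sizes of $\mathcal Q$ and of each $D(v)$ are bounded in terms of $n$. We shrink $V$ a number of times that is also bounded in terms of $n$. Each time, the guaranteed remaining size tends to infinity with the previous size, at a rate depending only on $n$. We choose $m_0(n)$ so that $|V|>n$ always holds.

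**Making accesses uniform.** For each $p\in S$ in turn, shrink $V$ so that $Q_p$ is constant or injective on $V$. This can be done keeping at least $\sqrt{|V|}$ values. If $Q_p$ is constant, make its value public. Otherwise add $Q_p(v)$ to $D(v)$ for each $v$.

Each object now lies in at most $n$ of the sets $D(v)$, and each of these sets has at most $nw$ members. Discard the boundedly many $v$ for which $D(v)$ meets $\mathcal Q$. Then greedily keep at least a $1/(n^2w+1)$ fraction of the rest, so that their sets $D(v)$ are pairwise disjoint.

No remaining assignment has accessed a newly public object, so (iii) still holds. The next object of each $p$ is now either a fixed public object or a member of $D(\alpha(p))$.

**Separating the live writers.** Join $p$ to $q$ if the next object of $p$ is public and has the live owner $q\ne p$. By (iii), this graph does not depend on $\alpha$. Each writer contributes at most one edge, so every subgraph has a vertex of degree at most 2, and the graph is 3-colorable. Keep an independent set containing at least a third of $S$, and erase the other live writers.

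The next object of $p$ now has owners only in $H\cup\{p\}$. The kind of its next step therefore depends only on $\alpha(p)$. Shrink $V$ so that this kind is constant for each $p$. Keep the writers with the most common kind and erase the other live writers. This loses another factor of at most 3, and does not change the next object of any writer that is kept.

**Running the round.** If the steps are not quiet, choose a leader for each public object that is accessed, independently of $\alpha$. A writer accessing an object of $D(\alpha(p))$ is alone there and is its own leader. Run the round.

Every leader that shared its object with another writer in this round is moved to $H$. At least half of the writers stay live. Give the newly stopped writers the smallest values of $V$, one each. Remove these values from $V$ and make their sets $D(v)$ public.

All new arrows point into $H$, so (i) holds, and (ii) holds by construction. Each object just made public was accessed only by one stopped writer, whose run no longer depends on $\alpha$. The other public stacks grew in a way independent of $\alpha$. So (iii) holds as well.

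**The reader.** After $w$ rounds we have $|S|\ge(n-1)/18^w$, and every live writer has completed. Run the reader alone after $E_\alpha|H$. It accesses a set $R$ of at most $r$ objects, and returns a value smaller than every member of $V$.

Suppose $|S|>r$. Then some $p\in S$ is not an owner of any public object in $R$. Since $|V|>r$, some $v\in V$ has $D(v)\cap R=\emptyset$. Choose $\alpha$ with $\alpha(p)=v$. By (ii) and Lemma 4.1, the executions $E_\alpha|H$ and $E_\alpha|(H\cup\{p\})$ leave the same values in $R$. The reader therefore returns a value smaller than $v$ after $\mathsf{WriteMax}(v)$ has completed, which is a contradiction. Hence $(n-1)/18^w\le|S|\le r$. ∎
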